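# The Limits of Selecting Unlabeled Samples for Sparse Blind-AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

For sparse AUC maximization from positive-unlabeled (PU) data, Ren et al. (2018) advise training on the labeled positives and a comparable number of unlabeled samples. We determine how much can be saved by choosing the unlabeled samples carefully. We study exact maximization of their 0–1 blind AUC, with all positives kept at equal weight and $m$ unlabeled samples selected and weighted freely. Suppose the class prior is at most $1/2$ and the hypothesis class has $M$ supports of a fixed size $d\ge2$. For plain, equal-size group, and exclusive sparsity, the worst-case AUC loss due to the best selection has order $\min\{1,\sqrt{\ln(eM/m)/m}\}$ for $m\le M$, and $m^{-1/2}(M/m)^{1/(2d-2)}$ for $m\ge M$. The lower bound holds even when the selector knows every label and the optimal scorer. For $s$-sparse scorers on $p$ features, with $s$ and $p/s$ large and $m/s$ at most a fixed power of $p/s$, we prove a lower bound of order $\min\{1,\sqrt{s\ln(p/s)/m}\}$. Random subsampling is therefore optimal in that range.

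## 1 Introduction

PU data are usually lopsided: labeled positives are scarce and unlabeled samples are plentiful. Ren et al. (2018) learn a sparse linear scorer from such data by maximizing the blind AUC (BAUC), in which unlabeled samples stand in for negatives. The objective has a term for each positive–unlabeled pair, so a small unlabeled set is desirable. For $s$-sparse scorers on $p$ features, they bound the error due to $m$ random unlabeled samples by a multiple of $\sqrt{s\ln(pm/s)/m}$. They conclude that $m$ need only be comparable to the number $n_+$ of positives. Their seizure experiment keeps 160 unlabeled signals from recordings with over 260,000 time points.

When so much is discarded, it is natural to choose what to keep. Three facts suggest a large saving:

- Well-chosen points approximate the masses of halfspaces better than random points do.
- Only the maximizer of the objective matters. In classification over any class of finite VC dimension, $m$ selected examples give every empirical risk minimizer regret $O(\ln m/m)$ (Hanneke et al., 2025).
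- The unlabeled pool contains hidden positives, which a selector might use to steer the maximizer.

We show that, in the worst case, the last two facts give no help for the BAUC. Our contributions are the following.

- **The optimal rate.** For the three sparsity classes of Ren et al. (with equal sizes for group sparsity), we prove upper and lower bounds that match for all $m$ and all numbers $M$ of supports. The constants depend on the support size $d\ge 2$, and the match is for class priors at most $1/2$.
- **The number of samples to keep.** In this setting, once $n_+\ge M\ln(eM)$, order $M^{1/d}(n_+/\ln(eM))^{1-1/d}$ selected samples are necessary and sufficient to retain the statistical guarantee.
- **No saving in high dimension.** When $s$ and $p/s$ are large and $m\le s(p/s)^K$, selection improves on the worst-case rate of random sampling by at most a factor depending on $K$, again for priors at most $1/2$.

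The results concern maximizers of the 0–1 objective, including its outlier variables. They do not cover the logistic surrogate, and we make no claim about the time needed to find a good selection. They also assume that only the unlabeled set is thinned. Proposition 1 shows that this assumption is needed.

## 2 Related Works

This section discusses earlier work on PU learning, coresets, and data selection.

**AUC From PU Data.** The affine relation between BAUC and AUC underlies the analyses of Ren et al. (2018) and Xie et al. (2023); see also Sakai et al. (2018). Mansouri and Ben-David (2025) give sample complexity lower bounds for PU classification. These works concern random samples. Fithian and Hastie (2014) study nonuniform subsampling for imbalanced logistic regression.

**Discrepancy and Coresets.** The best uniform approximation of halfspaces in $\mathbb R^d$ by $m$ points has worst-case error of order $m^{-1/2-1/(2d)}$ (Alexander, 1990; Matoušek, 1995). This gives the same upper bound for the BAUC when $M=1$. Theorem 1 improves the exponent and gives the dependence on $M$. Its proof uses established methods: partial coloring (Spencer, 1985; Lovett and Meka, 2015), chaining (Matoušek, 1995), and repeated reweighting as in Siegel (2023). Karnin and Liberty (2019) apply discrepancy to coresets in learning, and Malaviya et al. (2023) study coresets for non-decomposable classification measures.

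**Data Selection and Teaching.** The closest work is Hanneke et al. (2025), who ask how well an empirical risk minimizer can do on the best $m$ examples; see also Liu and Zhu (2016). Their $O(\ln m/m)$ bound for classification shows that discrepancy lower bounds do not in general imply regret lower bounds. Our main new step, Lemma 2, establishes such an implication for the BAUC. We know of no earlier tight bound for this selection problem.

## 3 Blind AUC Formulation with Selected Unlabeled Samples

Section 3.1 defines the objective. Section 3.2 describes the hypothesis classes, and Section 3.3 lists the known results we use.

### 3.1 The Weighted Objective

Let $\mathcal D_+$ and $\mathcal D_-$ be the class distributions on $\mathbb R^p$. Unlabeled samples follow $\mathcal D=\pi\mathcal D_++(1-\pi)\mathcal D_-$. Ties count one half, so we put $\chi(z)=\frac12[\mathbf 1(z>0)+\mathbf 1(z\ge0)]$ and
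$$\mathrm{AUC}(w)=\mathbb E\,\chi(w^\top(x_+-x_-)),\qquad \mathrm{Reg}(w)=\sup_{w'\in\mathcal H}\mathrm{AUC}(w')-\mathrm{AUC}(w).$$
Replacing $\mathcal D_-$ by $\mathcal D$ defines the BAUC. With this tie convention, the identity of Ren et al. holds for all distributions:
$$\mathrm{BAUC}(w)=(1-\pi)\mathrm{AUC}(w)+\pi/2.\tag{1}$$

An **$m$-selection** from a pool $X$ is a probability measure $\nu$ on at most $m$ points of $X$. Given the labeled positives $X_+$ and an outlier budget $0\le t<|X_+|$, the learner maximizes
$$B_\nu(w)=\max_{\|\epsilon\|_0\le t}\frac1{|X_+|}\sum_{x_+\in X_+}\int\chi(w^\top x_++\epsilon_{x_+}-w^\top x)\,d\nu(x)$$
over $w\in\mathcal H$. We write $B_X$ when $\nu$ is uniform on the whole pool. The best $\epsilon$ lifts the $t$ lowest-scored positives above all selected points. Hence $B_\nu(w)=\int g_w\,d\nu$, where $g_w=\frac12(g_w^>+g_w^\ge)$ and
$$g_w^\diamond(x)=\min\Big\{1,\ \frac{t+\#\{x_+\in X_+:w^\top(x_+-x)\diamond0\}}{|X_+|}\Big\},\qquad\diamond\in\{>,\ge\}.\tag{2}$$

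### 3.2 Sparsity Classes

Throughout, $\mathcal H$ consists of the vectors supported within one of $M$ allowed sets, each of size $d\ge2$. Put $D=d-1$. The three **standard classes** are listed below, where $\mathcal G$ is a partition of the features.

| Class | Constraint | $d$ | $M$ |
|---|---|---|---|
| Sparse, $\mathcal H_s$ | at most $s$ features | $s$ | $\binom ps$ |
| Group sparse | at most $s$ groups, all groups having size $g$ | $sg$ | $\binom{\lvert\mathcal G\rvert}s$ |
| Exclusive | at most $s_G$ features in group $G$, with $1\le s_G\le\lvert G\rvert$ | $\sum s_G$ | $\prod\binom{\lvert G\rvert}{s_G}$ |

Each standard class has a **product structure**. There are $r\le d$ parts, and part $b$ consists of $p_b$ blocks of features of equal size. All blocks are disjoint, any choice of one block per part is an allowed support, and
$$M/(2d)^d\le\prod_bp_b\le M.\tag{3}$$
For the first two classes, divide the features or the groups into $s$ equal parts. For the third, divide each $G$ into $s_G$ equal parts. Remainders are discarded.

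The rate in our results is
$$\Psi(m)=\begin{cases}\sqrt{\ln(eM/m)/m},&m\le M,\\ m^{-1/2}(M/m)^{1/(2D)},&m\ge M.\end{cases}$$
The function $\sqrt m\,\Psi(m)$ is nonincreasing, while $m\Psi(m)$ is nondecreasing and at least $1$. Positive constants $c,C$ depend only on their subscripts and may change between occurrences.

### 3.3 Known Tools

**(F1) VC bound** (Devroye and Lugosi, 2001). For a set class of VC dimension at most $V$, the expected uniform deviation of $N$ i.i.d. samples is at most $C\sqrt{V/N}$. The same bound holds for its Rademacher average on any $N$ points. By Sauer's lemma, affine halfspaces with normal in $\mathcal H$ have $V\le C(d+\ln M)$.

**(F2) Covering** (Haussler, 1995). Under any probability measure, a class of VC dimension at most $D$ has an $\alpha$-cover by at most $(C/\alpha)^D$ of its members, for $0<\alpha\le1$. The distance is the measure of the symmetric difference.

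**(F3) Partial coloring** (Lovett and Meka, 2015, Theorem 4, and compactness). Let $u_j\in\mathbb R^N$ and $\beta_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-\beta_j^2/16}\le N/16$. Then some $z\in[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$ and satisfies $|\langle z,u_j\rangle|\le\beta_j\|u_j\|_2$ for all $j$.

## 4 Theoretical Guarantee

This section states the three theorems, proves them, and draws their consequences.

**Theorem 1.** For every $X_+$, $t$, finite pool $X$, and $m\ge1$, some $m$-selection $\nu$ from $X$ satisfies
$$\sup_{w\in\mathcal H}|B_\nu(w)-B_X(w)|\le C_d\Psi(m).$$

Call $\mathcal H$ **$(m,\delta)$-hard** if there are distributions $\mathcal D_+,\mathcal D_-$ with finite disjoint supports, and a point $x_{\rm out}$, with the following property. For any $n_+\ge1$ and $t\ge0$, let $X_+$ consist of $n_+$ i.i.d. draws from $\mathcal D_+$ and $t$ copies of $x_{\rm out}$. With probability at least $3/8$, and with probability tending to $1$ as $n_+\to\infty$, every $m$-selection $\nu$ from the union of the two supports satisfies:

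- some maximizer of $B_\nu$ has regret at least $\delta$;
- if $\nu$ gives weight to at least one negative point, then *every* maximizer has regret at least $\delta$.

This covers all priors, all pool sizes, and all selection rules, whatever they know.

**Theorem 2.** For every $m\ge1$, each standard class is $(m,\ c_d\min\{1,\Psi(m)\})$-hard.

**Theorem 3.** For every integer $K\ge1$ there are $c_K,C_K>0$ such that the following holds. If $s\ge C_K$, $p\ge C_Ks$, and $m\le s(p/s)^K$, then $\mathcal H_s$ is $(m,\delta)$-hard with
$$\delta=c_K\min\Big\{1,\sqrt{\frac{s\ln(p/s)}m}\Big\}.$$

### 4.1 The Upper Bound

**Lemma 1.** Let $N\ge32$, $x_1,\dots,x_N\in\mathbb R^p$, and $\lambda\in[0,1]^N$. Some $z\in[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$ and satisfies
$$\sum_iz_i\lambda_i=0,\qquad\sup_{w\in\mathcal H}\Big|\sum_iz_i\lambda_ig_w(x_i)\Big|\le C_dN\Psi(N).$$
One $z$ can serve any two given choices of $(X_+,t)$.

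*Proof.* Let $F$ be the finite set of vectors $(\lambda_ig_w^\diamond(x_i))_i$ from both choices, with the norm $\|\cdot\|_2/\sqrt N$.

Any nonzero $w$ can be positively rescaled so that one coordinate is $\pm1$. Fix the allowed support, this coordinate, its sign, and $\diamond$. Then $w^\top z$ ranges over a translate of a $D$-dimensional space of functions of $z$. The sets $\{z:w^\top z\diamond0\}$ therefore have VC dimension at most $D$ (Wenocur and Dudley, 1981).

By (2), the squared distance between the vectors of $w$ and $w'$ is at most the fraction of differences $x_+-x_i$ on which their sets disagree. So (F2) gives $2^{-j}$-covers $F_j\subseteq F$ with $|F_j|\le\Gamma M4^{jD}$, where $\Gamma\ge1$ depends only on $d$.

Put $F_0=\{0\}$ and stop at a level where $F_j=F$. Link each element of $F_j$ to an element of $F_{j-1}$ within distance $2^{1-j}$. Each vector of $F$ is then a sum of link differences, one per level.

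Let $\ell_j=128\Gamma M4^{jD}/N$, and let $j_0\ge1$ be the first index with $\ell_{j_0}>1$. Give threshold $0$ to $\lambda$ and to all links of level below $j_0$. Give threshold $\beta_j=4\sqrt{\ln(2^{j-j_0}\ell_j)}$ to links of level $j\ge j_0$. The sum in (F3) is at most $1+N/96+N/64\le N/16$. The resulting $z$ satisfies, for all $f\in F$,
$$|\langle z,f\rangle|\le\sum_{j\ge j_0}\beta_j2^{1-j}\sqrt N\le C_d2^{-j_0}\sqrt{N\ln(e\ell_{j_0})}.$$
If $N\le M$, then $j_0=1$ and $\ln(e\ell_1)\le C_d\ln(eM/N)$. If $N>M$, then $1<\ell_{j_0}\le C_d$, and so $2^{-j_0}\le C_d(M/N)^{1/(2D)}$. Both cases give the bound. ∎

**Proof of Theorem 1.** Since $\Psi(m)\ge1/m$, we may assume $m\ge64$. Start from the uniform measure on $X$.

Suppose the current weights $\nu_i$ are supported on $N>m$ points. The lightest $\lceil N/2\rceil$ weights are at most $2/N$. Apply Lemma 1 to these points with $\lambda_i=N\nu_i/2$. After replacing $z$ by $-z$ if needed, at least $N/8$ entries equal $-1$. Replace these weights by $\nu_i(1+z_i)$. The result is a probability measure on at most $7N/8$ points, and the objective changes uniformly by at most $C_d\Psi(N)$.

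Repeat until at most $m$ points remain. Counting backwards, the support sizes at which steps were taken exceed $m,(8/7)m,(8/7)^2m,\dots$. The total change is at most $C_d\Psi(m)\sum_{i\ge0}(7/8)^{i/2}$. ∎

### 4.2 From Discrepancy to Regret

We build an instance in which the good scorers have a small advantage that no selection can enlarge. Every small selection gives some bad scorer a larger, spurious advantage. The positives lie on a line, which prevents hidden positives from helping.

For $v\in\mathbb R^p$, define
$$\psi_{w,v}(x)=\tfrac12\big[\chi(w^\top(v-x))+\chi(w^\top(-v-x))\big]-\tfrac12 .$$
This function is odd in $x$. If $\theta=w^\top v>0$, it equals $\frac12$, $0$, or $-\frac12$ when $w^\top x<-\theta$, $|w^\top x|<\theta$, or $w^\top x>\theta$, respectively.

An **$(m,\gamma)$-test system** consists of a vector $v$ with $v_1=1$, points $x_1,\dots,x_N$ with first coordinate zero, and a finite set $W\subset\mathcal H$. We require $w^\top v>0$ and $|w^\top x_i|\ne w^\top v$ for all $w\in W$ and all $i$, and
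$$\max_{w\in W}\sum_iy_i\psi_{w,v}(x_i)\ge\gamma\|y\|_1\qquad\text{whenever }\|y\|_0\le m.\tag{4}$$
We assume that the first unit vector $\mathbf e_1$ is in $\mathcal H$, as it is for the standard classes.

Let $\operatorname{disc}(N)$ be the least number with the following property. For all $v,x_1,\dots,x_N$, some $z\in[-1,1]^N$ with $\|z\|_1\ge N/2$ satisfies
$$\Big|\sum_iz_i\psi_{w,v'}(x_i)\Big|\le N\operatorname{disc}(N)\qquad(w\in\mathcal H,\ v'\in\{v,0\}).$$
For $N\ge32$ we have
$$\operatorname{disc}(N)\le C_d\Psi(N),\qquad\operatorname{disc}(N)\le C\sqrt{(d+\ln M)/N}.\tag{5}$$
The first bound is Lemma 1 with $\lambda_i=1$, $t=0$, and the positive sets $\{v,-v\}$ and $\{0\}$. The second follows from (F1) with random signs.

**Lemma 2.** Suppose an $(m,\gamma)$-test system with $\gamma>0$ has $N\ge16d$ points, and $\operatorname{disc}(N)\le\gamma/128$. Then $\mathcal H$ is $(m,\gamma/32)$-hard.

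*Proof.* **The distributions.** Slightly perturb all coordinates of the $x_i$ except the first. Since $W$ is finite and avoids the thresholds, (4) is preserved. We may thus assume that the points $\pm x_i$ are distinct. We may also assume that, for every allowed support $T$, any $d$ of the $x_i$ span $\mathbb R^{T\setminus\{1\}}$ when restricted to those coordinates.

For each set $I$ of $d$ indices, $\max_{i\in I}|w^\top x_i|$ is then a norm on that space. Finitely many norms are uniformly equivalent, so there is $\xi\in(0,1)$ such that
$$\#\{i:|w^\top x_i|\le\xi\max_j|w^\top x_j|\}<d\tag{6}$$
for all $w\in\mathcal H$ for which the maximum is nonzero.

Take $z$ from the definition of $\operatorname{disc}(N)$. Let $\mathcal D_-$ put mass $|z_i|/\|z\|_1\le2/N$ at $\operatorname{sign}(z_i)x_i$. Set $\eta=\gamma/8$, noting that (4) forces $\gamma\le1/2$. By oddness,
$$|\mathbb E_{\mathcal D_-}\psi_{w,v'}|\le\eta/8\qquad(w\in\mathcal H,\ v'\in\{v,0\}).\tag{7}$$
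Let $\mathcal D_+$ put mass $(1-\eta)/2$ at each of $v$ and $-v$, and mass $\eta$ at $\xi v$. The first coordinate shows that the two supports are disjoint. Let $x_{\rm out}=-2v$.

**The true AUC.** Write $\theta=w^\top v$. Call $w$ *inert* if $\theta>0$ and $|w^\top x_i|<\theta$ for all $i$. For every $w$,
$$\mathrm{AUC}(w)-\tfrac12=(1-\eta)\mathbb E_{\mathcal D_-}\psi_{w,v}+\eta\,\mathbb E_{\mathcal D_-}\big[\chi(\xi\theta-w^\top x)-\tfrac12\big].$$
In particular, $\mathrm{AUC}(\mathbf e_1)=\frac12+\frac\eta2$.

Suppose $w$ is not inert. If $\theta\le0$, the bracket is at most $\psi_{w,0}(x)$. If $\theta>0$, it is at most $\psi_{w,0}(x)+\mathbf 1(|w^\top x|\le\xi\theta)$. In that case $\theta\le\max_j|w^\top x_j|$, so by (6) the indicator has mean at most $2d/N\le1/8$. Either way, (7) gives $\mathrm{AUC}(w)\le\frac12+\frac\eta4$. Thus every non-inert scorer has regret at least $\eta/4=\gamma/32$.

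**The empirical objective.** Let $f_+$ and $f_0$ be the frequencies of $v$ and $\xi v$ among the $n_+$ clean draws. Comparison with a fair coin gives $\mathbb P(f_+\le\frac12)\ge\frac12$. Markov's inequality gives $\mathbb P(f_0\ge\gamma)\le\frac18$. So the event
$$f_+\le\tfrac12,\qquad f_0<\gamma$$
has probability at least $3/8$, and its probability tends to $1$ by the law of large numbers. Assume it occurs.

We compare only scorers with $\theta>0$. For these, the $t$ outliers have the lowest scores in $X_+$ and are lifted. The objective is then a fixed increasing affine function of the clean objective, so we may take $t=0$. All these scorers order $-v,\xi v,v$ in the same way. Hence any hidden positives in $\nu$ contribute equally to all of them.

Suppose $\nu$ gives weight to a negative point, and let $\nu_-$ be its normalized restriction to the negatives. Every inert scorer has $\int g_w\,d\nu_-\le f_++f_0$.

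Apply (4) to $y_i=\operatorname{sign}(z_i)\,\nu_-(\{\operatorname{sign}(z_i)x_i\})$. By oddness, some $w\in W$ has $\int\psi_{w,v}\,d\nu_-\ge\gamma$. Let $\alpha_1,\alpha_2,\alpha_3$ be the $\nu_-$-masses on which its score is below $-\theta$, between $\pm\theta$, and above $\theta$. Then $(\alpha_1-\alpha_3)/2\ge\gamma$, and
$$\int g_w\,d\nu_-\ge\alpha_1+f_+\alpha_2=f_++(1-f_+)\alpha_1-f_+\alpha_3\ge f_++\gamma>f_++f_0.$$
Hence no maximizer is inert.

If $\nu$ is supported on hidden positives only, all scorers with $\theta>0$ tie. By (4), $W$ contains a non-inert one. So some maximizer is non-inert. ∎

### 4.3 Construction of Test Systems

To apply Lemma 2, we use $N\ge Lm$ points for a large constant $L$. We need estimates for sparse vectors whose constants do not depend on $L$.

The first lemma is a variant of estimates for random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). We prove it with the blocking argument of Montgomery-Smith (1990).

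**Lemma 3.** There is an absolute integer $R\ge3$ such that, for all integers $n,\kappa\ge1$, some 0–1 matrix $E$ with $q=R^\kappa n$ rows and $n$ columns satisfies
$$\text{(i)}\ \ \tfrac1q\|Ey\|_1\ge\tfrac1{100}\|y\|_2,\qquad\text{(ii)}\ \ \|Ey\|_\infty\ge\tfrac14\sum_{I\in\mathcal I}\|y_I\|_2$$
for all $y$ and all partitions $\mathcal I$ of $[n]$ into at most $\kappa$ sets.

*Proof.* By symmetry, assume $\sum_iy_i\ge0$. Write a uniform random row as $\omega=(\mathbf 1+\sigma)/2$, so that $\langle\omega,y\rangle\ge\frac12\langle\sigma,y\rangle$. Since $\mathbb E\langle\sigma,y_I\rangle^4\le3\|y_I\|_2^4$, the Paley–Zygmund inequality and symmetry give
$$\mathbb P\big(\langle\sigma,y_I\rangle\ge\tfrac12\|y_I\|_2\big)\ge3/32.$$
By independence, the halfspace $\{\omega:\langle\omega,y\rangle\ge\frac14\sum_I\|y_I\|_2\}$ has probability at least $(3/32)^{|\mathcal I|}$.

By (F1), for large $R$ some $q$ rows approximate all halfspace probabilities within $\frac12(3/32)^\kappa$. This proves (ii). For the trivial partition, at least a $3/64$ fraction of the rows lie in the halfspace, which proves (i). ∎

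Fix positive integers $q_1,\dots,q_r$ with product $Q$. Call $A=E_1\otimes\cdots\otimes E_r$ **admissible** if each $E_b$ is a 0–1 matrix with at most $q_b$ rows, and $E_b$ is the $1\times1$ matrix $(1)$ whenever $q_b=1$.

**Lemma 4.** (a) Some admissible $A$ has $\bar Q\in[c_rQ,Q]$ columns and satisfies, for every finite family of vectors $(y_l)$,
$$\operatorname*{avg}_j\Big(\sum_l(Ay_l)_j^2\Big)^{1/2}\ge100^{-r}\Big(\sum_l\|y_l\|_2^2\Big)^{1/2}.\tag{8}$$

(b) For each integer $L\ge1$ there is $K_0=K_0(r,L)$ with the following property. If $m$ is a positive integer with $\ln Q\le m\le Q/K_0$, then some admissible $A$ has between $Lm$ and $2Lm$ columns and satisfies
$$\|Ay\|_\infty\ge c_r\sqrt{\frac{\ln(eQ/m)}m}\,\|y\|_1\qquad\text{whenever }\|y\|_0\le m.$$
The constant $c_r$ does not depend on $L$.

*Proof.* We first show that (8) holds whenever every factor satisfies (i). By convexity of the Euclidean norm, (8) for a single vector implies (8) for families. For a single vector, slice it along the last tensor index. Apply (i) to the last factor, and then apply (8) inductively to the family of slices.

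Put $\bar N_b=\max\{1,\lfloor q_b/R\rfloor\}$ and $\bar Q=\prod_b\bar N_b\ge Q/(2R)^r$. For every $N_b\le\bar N_b$, some permitted factor has $N_b$ columns and satisfies (i). Take $(1)$ if $N_b=1$, and otherwise use Lemma 3 with $\kappa=1$. Choosing $N_b=\bar N_b$ proves (a).

For (b), assume that $\bar N_r$ is largest, so that $\bar N_r\ge\bar Q^{1/r}$. Set
$$\kappa=\Big\lfloor\frac{\ln(\bar Q/(Lm))}{2r\ln R}\Big\rfloor,\qquad N^\circ=\lfloor\bar N_r/R^\kappa\rfloor.$$
Then $R^{2\kappa}\le\bar N_r$, and so $\kappa\le\ln\bar N_r\le m$. If $K_0$ is large, so are $Q/m$ and $\bar N_r$, and
$$\kappa\ge\frac{\ln(eQ/m)}{8r\ln R}\ge1,\qquad N^\circ\ge\tfrac12\sqrt{\bar N_r}\ge L\kappa,\qquad N^\circ\prod_{b<r}\bar N_b\ge\frac{\bar Q}{2R^\kappa}\ge Lm.$$

Take $N_r=\min\{Lm,N^\circ\}\ge L\kappa$. Obtain $E_r$ from Lemma 3 with this $\kappa$; it has $R^\kappa N_r\le q_r$ rows. Raise the other $N_b$ from $1$ towards $\bar N_b$, one unit at a time, until $N=\prod_bN_b\ge Lm$. Each step at most doubles $N$, so $N\le2Lm$. Choose these factors as in (a), and let $A'$ be their product.

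Let $\|y\|_0\le m$, and slice $y$ into $y_1,\dots,y_{N_r}$. Each slice has length $N/N_r\le2m/\kappa$. Group consecutive slices, closing a group once it has at least $m/\kappa$ nonzero entries and attaching any all-zero remainder to the last group. This gives at most $\kappa$ groups $I$, each with at most $3m/\kappa$ nonzero entries.

For each row $j$ of $A'$, apply (ii) to the vector $((A'y_l)_j)_l$. Averaging over $j$ and using (8) gives
$$\|Ay\|_\infty\ge\frac{100^{1-r}}4\sum_I\|y_I\|_2\ge\frac{100^{1-r}}4\sqrt{\frac\kappa{3m}}\,\|y\|_1.\qquad∎$$

The next lemma is a weighted grid version of Alexander's (1990) bound, proved by the Fourier method (Beck and Chen, 1987). For $Y:[k]^D\to\mathbb R$, let
$$\Delta(Y)=\sup_{u,\theta}\Big|\sum_aY(a)\mathbf 1(u^\top a<\theta)\Big|.$$
Here $u\in[1,2]^D$, and $\theta\in(0,2Dk+1]$ differs from every $u^\top a$.

**Lemma 5.** $\Delta(Y)\ge c_dk^{-1/2}\|Y\|_2$.

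*Proof.* The function $G_u(\theta)=\sum_aY(a)\mathbf 1(\theta\le u^\top a<\theta+\frac17)$ is supported in $[0,2Dk]$. It is bounded by $2\Delta(Y)$ almost everywhere. With $\widehat Y(\zeta)=\sum_aY(a)e^{-i\zeta^\top a}$, its Fourier transform satisfies
$$|\widehat G_u(\rho)|=|\widehat Y(\rho u)|\,\frac{2\sin(\rho/14)}\rho\ge\tfrac19|\widehat Y(\rho u)|\qquad(7\le\rho\le14).$$
Plancherel's theorem gives $8Dk\,\Delta(Y)^2\ge c\int_7^{14}|\widehat Y(\rho u)|^2d\rho$. Now integrate over $u\in[1,2]^D$. For each such $\rho$, the cube $\rho[1,2]^D$ contains a full period cell of $\widehat Y$. By Parseval's identity, $\int|\widehat Y(\rho u)|^2du\ge14^{-D}\|Y\|_2^2$, and the claim follows. ∎

We now combine the two constructions using only $d$ active features. For a standard class, put $q_1=\max\{1,\lfloor(p_1-1)/2\rfloor\}$ and $q_b=p_b$ for $b\ge2$. By (3), $c_dM\le Q\le M$.

**Lemma 6.** Let $A$ be admissible and $k\ge1$. There are $v$, $W$, and points $x_{\ell,a}$, indexed by columns $\ell$ of $A$ and by $a\in[k]^D$, that meet the requirements of a test system other than (4). For every $y$ they satisfy
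$$\max_{w\in W}\sum_{\ell,a}y_{\ell,a}\psi_{w,v}(x_{\ell,a})\ge\tfrac14\max_j\Delta(Y_j),\qquad Y_j(a)=\sum_\ell A_{j\ell}\,y_{\ell,a}.\tag{9}$$

*Proof.* Call the first feature of each block its *leader*. Relabel so that feature 1 is a leader in part 1, and let $v$ be the indicator of the leaders of part 1.

For $b\ge2$, assign one block of part $b$ to each row of $E_b$. If $q_1\ge2$, assign to each row of $E_1$ a block and a *mirror* block, neither containing feature 1. If $q_1=1$, the block containing feature 1 plays both roles for the single row.

A choice of one block per part has $d$ positions. To define $x_{\ell,a}$ for $\ell=(\ell_1,\dots,\ell_r)$, fill the assigned blocks by position. The leader position of part 1 gets $0$, and the other $D$ positions get $a_1,\dots,a_D$. Then, with $\Lambda=2Dk+2$, add
$$\Lambda\,(1-E_b(j_b,\ell_b))$$
to the leader of the block assigned to row $j_b$ of $E_b$. In a mirror block, subtract this amount instead. All other features are zero. Feature 1 is zero in either case.

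Given $j=(j_1,\dots,j_r)$ and $(u,\theta)$ as in the definition of $\Delta$, let $w$ use the blocks of these rows. Give it coefficient $\theta$ on the leader of part 1 and coefficients $u$ elsewhere, so that $w^\top v=\theta$. If $A_{j\ell}=1$, the score of $x_{\ell,a}$ is $u^\top a>0$. Otherwise it exceeds $\Lambda\min\{1,\theta\}>\theta$. No score equals $\pm\theta$, and
$$\psi_{w,v}(x_{\ell,a})=-\tfrac12+\tfrac12A_{j\ell}\mathbf 1(u^\top a<\theta).$$

The choice $\theta=1/2$ gives the constant pattern $-1/2$. Taking the difference of two patterns shows that one of them has inner product with $y$ at least $\frac14\max_j\Delta(Y_j)$ in absolute value. Using the mirror block and $-u$ negates all scores while keeping $w^\top v=\theta$, so the patterns are closed under negation. Let $W$ contain one scorer for each of the finitely many patterns. ∎

### 4.4 The Lower Bounds

An $(m',\delta)$-hard class is also $(m,\delta)$-hard for every $m\le m'$. We use this in both proofs.

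**Proof of Theorem 2.** Let $L\ge16d$ be a large integer, to be chosen depending only on $d$.

*Case $m\ge M$.* Take $A$ from Lemma 4(a) and $k=\lceil(Lm/\bar Q)^{1/D}\rceil$. Lemma 6 gives $N=\bar Qk^D\ge Lm$ points. By Lemma 5 and (8), the right side of (9) is at least $c_dk^{-1/2}\|y\|_2$. Hence (4) holds with $\gamma=c_d(km)^{-1/2}$. By (5),
$$\operatorname{disc}(N)\le C_dN^{-1/2}\Big(\frac M{\bar Qk^D}\Big)^{1/(2D)}\le C_d(Lkm)^{-1/2}.$$
These constants do not depend on $L$, so Lemma 2 applies for large $L$. Finally, $k\le2(Lm/\bar Q)^{1/D}$ gives $\gamma\ge c_d\Psi(m)$.

*Case $\ln M\le m\le M/K_1$.* Here $K_1$ is chosen after $L$, so large that $m\le Q/K_0$ and $\ln(eQ/m)\ge\frac12\ln(eM/m)$. Take $A$ from Lemma 4(b) and $k=1$. Then $\Delta(Y_j)=|(Ay)_j|$, so (4) holds with $\gamma=c_d\Psi(m)$, independently of $L$. Since $N\ge Lm$, (5) gives $\operatorname{disc}(N)\le C_d\Psi(m)/\sqrt L$. Lemma 2 again applies for large $L$.

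*Remaining cases.* If $M/K_1<m<M$, use $m'=M$ and $\Psi(M)\ge\Psi(m)/K_1$. If $m<\ln M$, use $m'=\lceil\ln M\rceil$, which is covered by the previous cases. It satisfies $\Psi(m')^2\ge(m'-\ln m')/m'\ge1/2$. ∎

**Proof of Theorem 3.** Put $h=p/s$. We may assume $m\ge s\ln h$, since otherwise we can use $m'=\lceil s\ln h\rceil$. Fix a large integer $L\ge8$ depending on $K$, and then take $C_K$ large. Set
$$r=4K,\qquad S=\Big\lfloor\frac{s-1}{2r}\Big\rfloor,\qquad m_0=\lceil m/S\rceil,\qquad q_1=\dots=q_r=\lfloor\sqrt h\rfloor.$$
Then $2r\ln h\le m_0\le8rm/s\le8rh^K$ and $2^{-r}h^{2K}\le Q\le h^{2K}$. So $\ln Q\le2m_0$, and $Q/(2m_0)\ge\max\{K_0,\sqrt h\}$ for large $h$. Lemma 4(b) gives a matrix $A$ with between $2Lm_0$ and $4Lm_0$ columns such that
$$\|Ay\|_\infty\ge\gamma_0\|y\|_1\quad(\|y\|_0\le2m_0),\qquad\gamma_0=c_K\sqrt{s\ln h/m}.$$
This constant does not depend on $L$.

*The points.* Index the points by $S$ copies of the columns of $A$, so that $N\ge2Lm\ge16s$. Cut each copy into at most $4L$ cells of at most $m_0$ columns. A *segment* is a union of consecutive cells in one copy. For each segment $I$, create features that vanish off $I$ and take the following values on it:
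$$\phi_I=2,\qquad\phi_{I,b,j_b}=2(1-E_b(j_b,\ell_b)).$$
There are at most $16L^2S(r\sqrt h+1)\le16L^2s\sqrt h<p$ such features, so they fit in coordinates $2,\dots,p$. All other coordinates are zero.

Let $v=\mathbf e_1$. Let $W$ consist of all $w\in\mathcal H_s$ with $w_1=1$ and other entries in $\{0,\pm1\}$. All scores are even integers, so they avoid the thresholds $\pm1$.

*The test for a given $y$.* Let $\|y\|_0\le m$. In each copy, merge consecutive cells, closing a segment once it has at least $m_0$ nonzero entries. This partitions the points into at most $m/m_0+S\le2S$ segments, each with at most $2m_0$ nonzero entries.

For each such segment $I$, choose $j$ with $|(Ay_I)_j|\ge\gamma_0\|y_I\|_1$. Since
$$(Ay_I)_j=\sum_{\ell\in I}y_\ell-\sum_{\ell\in I}y_\ell(1-A_{j\ell}),$$
one of these two sums has absolute value at least $\gamma_0\|y_I\|_1/2$. On $I$, the score $\pm\phi_I$ gives $\psi=\mp\frac12$. The score $\pm\sum_b\phi_{I,b,j_b}$ gives $\psi=\mp\frac12(1-A_{j\ell})$. One of these four choices therefore contributes at least $\gamma_0\|y_I\|_1/4$.

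Choices on disjoint segments do not interact. Together with feature 1, they use at most $1+2Sr\le s$ features. So (4) holds with $\gamma=\gamma_0/4$. The second bound in (5) gives $\operatorname{disc}(N)\le C\sqrt{s\ln h/(Lm)}$, and Lemma 2 applies for large $L$. ∎

### 4.5 Consequences

**Corollary 1.** Let $t=0$, and let $X_+$ and $X$ be independent i.i.d. samples from $\mathcal D_+$ and $\mathcal D$ with $|X|\ge|X_+|=n_+$. For the selection of Theorem 1, any maximizer $\hat w$ of $B_\nu$ satisfies
$$\mathbb E\,\mathrm{Reg}(\hat w)\le\frac{C_d}{1-\pi}\bigg(\sqrt{\frac{\ln(eM)}{n_+}}+\Psi(m)\bigg).$$

*Proof.* In $B_X$, replace $X$ by $\mathcal D$ and then $X_+$ by $\mathcal D_+$. Each replacement costs at most a uniform deviation over halfspaces, which (F1) bounds. Add the error from Theorem 1. By (1), the regret is at most $2/(1-\pi)$ times the total uniform error. ∎

For $\pi\le1/2$, these results have three consequences.

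- **How many samples to keep.** Fix $d$, a standard class, and a small target $\delta\ge\sqrt{\ln(eM)/n_+}$. Worst-case expected regret $O(\delta)$ for all maximizers requires, and is achieved by, a selection of size
$$m\asymp\begin{cases}\delta^{-2}\ln(eM\delta^2),&M\delta^2\ge1,\\ M^{1/d}\,\delta^{-2+2/d},&M\delta^2\le1.\end{cases}$$
- **When the rule $m\asymp n_+$ can be improved.** Take $\delta=\sqrt{\ln(eM)/n_+}$. The required size has order $n_+$ when $n_+\le M^{1-\alpha}$ for a fixed $\alpha>0$. It has order $M^{1/d}(n_+/\ln(eM))^{1-1/d}$ when $n_+\ge M\ln(eM)$.
- **Random sampling in high dimension.** By the proof of Corollary 1, $m\le n_+$ random unlabeled samples give expected regret at most $C\sqrt{s\ln(ep/s)/m}$ over $\mathcal H_s$. Theorem 3 matches this in its range, including the factor $s\ln(p/s)$.

Finally, the lower bounds depend on keeping the positives at equal weight. If they may be reweighted too, the net argument used by Hanneke et al. (2025) for classification can be adapted.

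**Proposition 1.** Suppose an optimal $w^*\in\mathcal H$ almost surely produces no positive–negative ties, as $\mathbf e_1$ does in Lemma 2. For $m\ge2$, there are $m$ weighted positives and $m$ weighted negatives on which every maximizer of the weighted AUC has regret at most $C(d+\ln M)\ln m/m$.

*Proof.* Draw $m$ independent positive–negative pairs, and consider the sets
$$U_w=\{(x_+,x_-):w^{*\top}(x_+-x_-)>0,\ w^\top(x_+-x_-)\le0\}.$$
They have VC dimension $V\le C(d+\ln M)$. By the net theorem of Haussler and Welzl (1987), with positive probability the pairs meet every $U_w$ of probability at least $CV\ln m/m$. Fix such pairs, with no positive–negative ties under $w^*$.

Rank the $2m$ points in increasing order of their $w^*$-scores. Before normalization, give a positive of rank $i$ weight $(2m)^i$, and a negative of rank $i$ weight $(2m)^{-i}$. Tying or reversing a correctly ordered pair loses at least $m$. Correcting all wrongly ordered pairs gains at most $m^2/(2m)=m/2$. So for every maximizer $w$, the set $U_w$ contains none of the drawn pairs. Hence $\mathrm{Reg}(w)\le\mathbb P(U_w)\le CV\ln m/m$. ∎

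## 5 Conclusion

We have determined how far the unlabeled set can be thinned in 0–1 blind-AUC maximization, for fixed support size and equally weighted positives. In the worst case, preserving the maximizer is as hard as approximating the whole objective, even for a fully informed selector. Selection lowers the required size from order $n_+$ to order $n_+^{1-1/d}$ for a fixed class, and gives only a constant-factor gain in the high-dimensional range of Theorem 3. The dependence on $d$ outside that range, and the corresponding question for the logistic surrogate, remain open.

## References

- R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 2014.
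- A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*, 2002.
- S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. arXiv:1906.04845, 2019.
- A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 2005.
- J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 2016.
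- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015. Theorem numbering follows arXiv:1203.5747.
- J. Malaviya, A. Dasgupta, and R. Chhaya. Simple weak coresets for non-decomposable classification measures. arXiv:2312.09885, 2023.
- F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 1995.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.
- K. Ren, H. Yang, Y. Zhao, M. Xue, H. Miao, S. Huang, and J. Liu. A robust AUC maximization framework with simultaneous outlier detection and feature selection for positive-unlabeled classification. arXiv:1803.06604, 2018.
- T. Sakai, G. Niu, and M. Sugiyama. Semi-supervised AUC optimization based on positive-unlabeled learning. *Machine Learning*, 2018.
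- J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 1985.
- R. S. Wenocur and R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 1981.
- Z. Xie, Y. Liu, H.-Y. He, M. Li, and Z.-H. Zhou. Weakly supervised AUC optimization: a unified partial AUC approach. arXiv:2305.14258, 2023.
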